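# Learning an Almost Stable Matching from Θ(n/ε) Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many preference queries are needed to learn an almost stable matching. Given a market with $n$ agents on each side and arbitrary unknown preferences, the goal is to return a matching with at most $\varepsilon n^2$ blocking pairs. Gonczarowski, Nisan, Ostrovsky and Rosenbaum proved that exact stability takes $\Omega(n^2)$ queries, and asked whether this relaxation can be achieved with $o(n^2)$. We show that the answer is yes for randomized algorithms and no for deterministic ones. Deferred acceptance is a sample compression scheme of size $2n$, so $O((n/\varepsilon)\log(2/\varepsilon))$ pairwise comparisons always suffice. Our main algorithm removes the logarithm whenever $\varepsilon\ge n^{-c}$, for an absolute constant $c>0$. We also prove an $\Omega(n/\varepsilon)$ lower bound that holds for arbitrary Boolean queries, so this algorithm is optimal up to a constant factor.

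## 1 Introduction

Stable matching is the standard model for two-sided markets (Gale & Shapley, 1962). Each of $n$ men and $n$ women ranks the other side. A matching is stable if no man and woman would both leave their partners for each other. Given the rankings, the deferred acceptance algorithm finds such a matching.

In applications such as hiring or school choice, the rankings have to be learned by questioning the participants. This is expensive. Gonczarowski et al. (2019) showed that finding a stable matching requires $\Omega(n^2)$ yes/no queries, even with randomization. The same holds for finding a matching that shares most of its couples with a stable one.

A weaker goal, in the spirit of PAC learning, is that a random pair should block with probability at most $\varepsilon$. Their lower bound does not cover this goal, and they left open whether it can be reached with $o(n^2)$ communication. We resolve this question. The average number of queries per agent need not grow with the market at all.

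### 1.1 Setting

Let $M$ and $W$ be the two sides, with $|M|=|W|=n$. Each agent $v$ has a strict order $\succ_v$ on the other side, and ranks being single, denoted $\varnothing$, last. A pair $(m,w)$ *blocks* a matching $\mu$ if $w\succ_m\mu(m)$ and $m\succ_w\mu(w)$. We write $\mathrm{bp}(\mu)$ for the number of blocking pairs, and call $\mu$ *$\varepsilon$-stable* if $\mathrm{bp}(\mu)\le\varepsilon n^2$. Completing a partial matching never creates a blocking pair.

We consider two kinds of feedback.

**Comparisons.** The learner asks an agent which of two partners it prefers.

**Boolean queries.** The learner asks any yes/no question about the preferences of all the men, or about those of all the women. This is the two-party communication model with public coins.

A comparison is a Boolean query. Our algorithms use only comparisons, and our lower bounds hold for Boolean queries. The cost of an algorithm is its worst-case number of queries. Computation is not counted.

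**Definition 1.1.** An algorithm is *$\varepsilon$-correct* if, on every preference profile, it returns an $\varepsilon$-stable perfect matching with probability at least $2/3$.

### 1.2 Contributions

A natural approach is to cut each ranking into $O(1/\varepsilon)$ quantiles and run deferred acceptance on the coarsened lists. This takes $O(n^2\log(2/\varepsilon))$ comparisons. To our knowledge, no subquadratic bound was known for arbitrary preferences, even for constant $\varepsilon$. Our results are as follows, where $c$ and $\varepsilon_0$ are positive absolute constants.

| Result | Queries | Range |
|---|---|---|
| Randomized lower bound (Theorem 3.1) | $\Omega(n/\varepsilon)$ | $1/n\le\varepsilon\le\varepsilon_0$ |
| Deterministic lower bound (Proposition 3.2) | $\Omega(n^2)$ | $\varepsilon\le10^{-3}$ |
| Sampled Deferred Acceptance (Theorem 4.2) | $O((n/\varepsilon)\log(2/\varepsilon))$ | $0<\varepsilon\le1$ |
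| Least Acceptable Matching (Theorem 4.5) | $O(n/\varepsilon)$ | $n^{-c}\le\varepsilon\le1$ |

The randomized complexity is therefore $\Theta(n/\varepsilon)$ in both query models for $n^{-c}\le\varepsilon\le\varepsilon_0$. For $1/n\le\varepsilon<n^{-c}$, a factor $\log(1/\varepsilon)$ remains between our bounds.

**Notation.** We write $[k]=\{1,\dots,k\}$, and $u\succeq_v u'$ if $u\succ_v u'$ or $u=u'$. An *interval* of $v$ is a set of agents that are consecutive in $v$'s list. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Related Work

Quadratic lower bounds for exact stability were proved in various models by Ng & Hirschberg (1990), Segal (2007) and Chou & Lu (2010). Gonczarowski et al. (2019) obtained the randomized bound by a reduction from set disjointness, and Rosenbaum (2025) proved an analogue for stable roommates. Our lower bound also starts from disjointness, but it must withstand many undetected blocking pairs.

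The proportion of blocking pairs was studied as a measure of instability by Eriksson & Häggström (2008). Floréen et al. (2010) and Ostrovsky & Rosenbaum (2015) find almost stable matchings in few distributed rounds, the latter by working with quantiles. On complete lists, these results do not give subquadratic total communication.

Other work learns matchings by heuristic elicitation (Drummond & Boutilier, 2013), from bandit feedback (Liu et al., 2020), or from counterexamples (Emamjomeh-Zadeh et al., 2020). Ashlagi et al. (2020) obtain subquadratic communication under distributional assumptions on the preferences.

The closest learning framework is PAC stability (Sliwinski & Zick, 2017; Jha & Zick, 2020), where a solution should rarely be blocked by a random coalition. A counting argument in that style would already give a subquadratic bound, with extra factors of $\log n$. We have not seen it applied to the question above.

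Several of our tools are borrowed. The leave-one-out analysis of compression schemes is standard (Littlestone & Warmuth, 1986; Gärtner & Welzl, 2001; Bousquet et al., 2020). Our compression lemma uses the last-proposal argument behind the blocking lemma (Gale & Sotomayor, 1985). The fixed point in our main algorithm resembles the large-market equations of Menzel (2015) and Arnosti (2022). Extending a solution from a small sample follows Goldreich et al. (1998), and matching in rounds that leave a random-looking remainder is the nibble method of Rödl (1985).

## 3 On the Complexity of Almost Stable Matching

This section states our lower bounds. Their proofs are in Appendix E.

### 3.1 Randomized algorithms

**Theorem 3.1.** *There are $c_0,\varepsilon_0>0$ such that, for $1/n\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-correct algorithm makes at least $c_0n/\varepsilon$ Boolean queries.*

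In the hard markets, many women are arranged in groups of size $\Theta(\varepsilon n)$, and many men have exactly one group with which the interest is mutual. A man who misses this group creates $\Theta(\varepsilon n)$ blocking pairs, so the learner has to find it for most of these men.

Taking $\varepsilon=1/n$ strengthens the bound of Gonczarowski et al.: $\Omega(n^2)$ queries are needed even if $n$ blocking pairs are allowed.

### 3.2 Deterministic algorithms

**Proposition 3.2.** *For $\varepsilon\le10^{-3}$, every deterministic $\varepsilon$-correct algorithm makes $\Omega(n^2)$ Boolean queries.*

This is tight for constant $\varepsilon$. Repeated median selection cuts all lists into blocks of at most $1+\varepsilon n/2$ agents, using $O(n^2\log(2/\varepsilon))$ comparisons. Order each block arbitrarily and run deferred acceptance. In any blocking pair, one member has the other in the same block as its partner, so there are at most $\varepsilon n^2$ blocking pairs.

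## 4 An Optimal Algorithm for Almost Stable Matching

### 4.1 Sampled Deferred Acceptance

For $H\subseteq M\times W$, let $\mathrm{DA}(H)$ be the output of men-proposing deferred acceptance when only the pairs in $H$ are available. No pair of $H$ blocks it, and every man weakly prefers it to any other matching in $H$ with this property (Gale & Shapley, 1962). Let $\kappa(H)$ consist of the two best proposals received by each woman, or all her proposals if she receives fewer than two. Thus $|\kappa(H)|\le2n$.

**Lemma 4.1.** *If $\kappa(H)\subseteq H'\subseteq H$, then $\mathrm{DA}(H')=\mathrm{DA}(H)$.*

Sampled Deferred Acceptance (S-DA) forms $H$ from $N$ independent uniform pairs. Each agent sorts its neighbors in $H$, and the algorithm returns any completion of $\mathrm{DA}(H)$.

**Theorem 4.2.** *Let $\mathcal D$ be any distribution on pairs, and let $H$ consist of $N$ independent draws from $\mathcal D$. Then*
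$$\mathbb E_H\big[\mathbb P_{e\sim\mathcal D}(e\text{ blocks }\mathrm{DA}(H))\big]\le\frac{2n}{N+1}.$$
*Consequently, for every $\varepsilon\in(0,1]$ there is an $\varepsilon$-correct algorithm that uses $O((n/\varepsilon)\log(2/\varepsilon))$ comparisons.*

Both results are proved in Appendix B. The logarithm comes only from sorting, which our next algorithm avoids for all but a small panel of agents.

### 4.2 Least Acceptable Matching

Least Acceptable Matching (LAM) first learns how selective each agent should be, and then matches the market in rounds. Its parameters are
$$d=\lceil1200/\varepsilon\rceil,\qquad s=\lceil n^{2/5}\rceil,\qquad T=\lceil\log_{4/3}d\rceil,\qquad \rho_t=(3/4)^t,\qquad q_t=\frac{d}{\rho_tn}.$$

**Thresholds.** An *offer* is a pair $(z,\theta)$, where the issuer $z$ is an agent and $\theta$ is either $\varnothing$ or an agent of the other side. The offer is *open* to $v$ if $v\succeq_z\theta$. Suppose we have distributions $Q_M$ and $Q_W$ on offers issued by men and by women.

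The routine $\mathrm{Threshold}(v)$ draws a $\mathrm{Poisson}(d)$ number of independent offers from the side opposite to $v$. It returns $v$'s favorite issuer among the offers open to $v$, or $\varnothing$ if there is none. It uses at most two comparisons per offer.

Given its threshold $\theta_v$, agent $v$ *accepts* $u$ if $u\succeq_v\theta_v$. Let $Q$ be the offer distribution of the side opposite to $v$, and for a set $I$ of agents on that side define
$$P_v(I)=d\cdot Q\{(z,\theta):z\in I,\ v\succeq_z\theta\}.$$
By Poisson thinning, the probability that $v$ accepts $u$ is
$$a_v(u)=\exp\big(-P_v(\{z:z\succ_vu\})\big).\tag{1}$$

**Calibration.** Draw a panel of $s$ men and $s$ women, uniformly with replacement. Each panel member sorts the panel members of the other side.

Consider offer distributions that mention only panel members and $\varnothing$. Map $(Q_M,Q_W)$ to the two laws of $(z,\mathrm{Threshold}(z))$, where $z$ is a uniform entry of the men's or the women's panel. This is a continuous map of a product of simplices into itself, and it is determined by the sorted lists. LAM uses a fixed point, which exists by Brouwer's theorem. If $z_1,\dots,z_s$ is the panel opposite to $v$, then
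$$P_v(I)=\frac ds\sum_{i=1}^s\mathbf 1\{z_i\in I\}\,a_{z_i}(v).\tag{2}$$

**Matching Rule.** Each round samples some pairs, and every agent points to the partner it likes *least* among the sampled partners for which acceptance is mutual.

> **Algorithm 1: LAM**
>
> Calibrate $(Q_M,Q_W)$ and make all agents active. For $t=0,\dots,T-1$:
>
> 1. Every active agent $v$ draws a fresh $\theta_v=\mathrm{Threshold}(v)$.
> 2. If $\theta_v\ne\varnothing$, then $v$ *participates*. Otherwise $v$ participates with probability $1/2$, *retires* with probability $1/4$, and *waits* with probability $1/4$.
> 3. Every pair of an active man and an active woman becomes a *candidate* independently with probability $q_t$. A candidate is *live* if its members accept each other, whether or not they participate.
> 4. Every participating agent points to its least preferred live neighbor, if it has one.
> 5. Agents who point to each other are married. Married and retired agents *leave*, that is, become inactive.
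>
> Return the marriages, completed arbitrarily. If the rounds ever use $1000dn$ comparisons, stop and return any perfect matching.

The reason for Step 4 is as follows. Going down $v$'s list, we meet two kinds of marks: open offers, and candidates who accept $v$. Calibration makes them appear at nearly the same rate. Agent $v$ points to such a candidate $u$ when no offer precedes $u$ and the next mark after $u$ is an offer. The second event has probability about $1/2$ wherever $u$ lies in the list. Step 2 preserves this when no mark follows $u$.

As a result, every agent leaves with probability about $1/4$, whatever its preferences. The remaining agents look like a uniform sample of the market, so the same calibration serves again and the cost per round decreases geometrically.

### 4.3 Query Complexity Guarantees

Let $U_t$ be the set of active agents after $t$ rounds, and set
$$R^t_v(I)=q_t\sum_{u\in I\cap U_t}a_u(v).$$

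**Definition 4.3.** The set $U_t$ is *$\eta$-regular* if it has at most $(1+\eta)\rho_tn$ agents on each side, and
$$|R_v^t(I)-P_v(I)|\le\eta\,(1+P_v(I))$$
for every agent $v$ and every interval $I$ of $v$.

The next lemma makes the discussion of Step 4 precise.

**Lemma 4.4.** *Condition on the history before round $t$, and suppose that $U_t$ is $\eta$-regular with $q_t\le\eta\le1/2$. Then every $v\in U_t$ leaves in round $t$ with probability $1/4+O(\eta)$. Moreover,*
$$q_t\sum_{u}a_v(u)a_u(v)\le1+O(\eta),$$
*where the sum is over the active agents opposite to $v$.*

**Theorem 4.5.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $n^{-c}\le\varepsilon\le1$, LAM is $\varepsilon$-correct and uses $O(n/\varepsilon)$ comparisons.*

The proofs are in Appendix C. For $n<n_0$, sorting all lists takes $O(1)$ comparisons, so the bound $O(n/\varepsilon)$ holds for every $n$. By Theorem 3.1, arbitrary questions about a whole side of the market save at most a constant factor over comparisons when $n^{-c}\le\varepsilon\le\varepsilon_0$.

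## 5 Conclusion and remarks

For a fixed small fraction of blocking pairs, the query complexity of stable matching is $\Theta(n)$ with randomization and $\Theta(n^2)$ without it. The randomized complexity is $\Theta(n/\varepsilon)$ down to polynomially small $\varepsilon$, and within a logarithmic factor of this down to $\varepsilon=1/n$.

We have not optimized $c$, and we do not determine the complexity of exact stability. LAM also puts many of its questions to the panel, whereas S-DA asks each agent to rank only $O(1/\varepsilon)$ partners in expectation. We do not know whether the optimal total can be reached with such a balanced load.

## A Outline and Notation

Appendix B analyzes S-DA and Appendix C analyzes LAM. Appendix D states the concentration inequalities that we use. Appendix E proves the lower bounds.

| Symbol | Meaning |
|---|---|
| $\theta_v$ | Threshold of $v$ in the current round |
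| $a_v(u)$ | Probability that $v$ accepts $u$ |
| $P_v(I)$ | Expected number of offers from $I$ that are open to $v$ |
| $R_v^t(I)$ | For active $v$, expected number of candidates from $I$ who accept $v$ in round $t$ |
| $U_t$ | Active agents after $t$ rounds |

## B Analysis of S-DA

**Proof of Lemma 4.1.** Run deferred acceptance on $H$ one proposal at a time. Let $\mu=\mathrm{DA}(H)$ and $\mu'=\mathrm{DA}(H')$. Since $\mu\subseteq\kappa(H)$, the matching $\mu$ is stable in $H'$, so every man weakly prefers $\mu'$. Let $A$ be the set of men who strictly prefer $\mu'$, and let $B=\mu'(A)$. Suppose that $A$ is nonempty.

Take $m\in A$ and $w=\mu'(m)$. In the run on $H$, $m$ proposed to $w$ and was rejected. Hence $w$ has a best proposer $\mu(w)$ and a second best proposer $\sigma(w)$, with $\sigma(w)\succeq_wm$.

Both of these men are in $A$. Indeed, let $x$ be one of them, with $x\ne m$. Then $(x,w)\in H'$ and $x\succ_w\mu'(w)$. Stability of $\mu'$ gives $\mu'(x)\succ_xw$, and $w\succeq_x\mu(x)$ because $x$ proposed to $w$.

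In particular, $\mu$ maps $B$ injectively into $A$. Since $|A|=|B|$, every man of $A$ is matched by $\mu$ to a woman of $B$.

Now consider the last proposal made by a man of $A$ in the run on $H$, say by $m_0$ to $w_0$. Then $w_0=\mu(m_0)\in B$. The man $\sigma(w_0)\in A$ proposed to her earlier. As her best proposer other than $m_0$, he is held until this moment and is now rejected. He ends up matched, so he proposes again, a contradiction. Thus $A$ is empty and $\mu'=\mu$. ∎

**Proof of Theorem 4.2.** Draw $e_1,\dots,e_{N+1}$ from $\mathcal D$. Let $H^+$ be the set of all draws, and let $H_i=\{e_j:j\ne i\}$.

Suppose that $e_i$ blocks $\mathrm{DA}(H_i)$. Then $e_i\notin H_i$ and $\mathrm{DA}(H_i)\ne\mathrm{DA}(H^+)$, so Lemma 4.1 gives $e_i\in\kappa(H^+)$. At most $2n$ indices have this property, and exchangeability proves the first claim.

For uniform $\mathcal D$ and $N=\lceil12n/\varepsilon\rceil$, Markov's inequality shows that the output is $\varepsilon$-stable with probability at least $5/6$.

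An agent occurs in $D\sim\mathrm{Bin}(N,1/n)$ draws and sorts with at most $D\log_2(2D)$ comparisons. With $D'\sim\mathrm{Bin}(N-1,1/n)$, size-biasing and Jensen's inequality give
$$\mathbb E[D\log_2(2D)]=\frac Nn\,\mathbb E[\log_2(2+2D')]\le\frac Nn\log_2\Big(2+\frac{2N}n\Big).$$
Stopping after $12N\log_2(2+2N/n)$ comparisons therefore adds at most $1/6$ to the failure probability. ∎

## C Analysis of LAM

Throughout, $\eta_0=n^{-1/10}$. We take $c$ small enough and $n_0$ large enough that $q_T\le\eta_0$, and that terms of order $d^2\sqrt{\log n/s}$ or $d^4\sqrt{\log n/n}$ are at most $\eta_0$. This is possible because $d\le1201n^c$ and $nq_T\le4d^2/3$. Until the last step, we analyze LAM without its limit on comparisons.

### C.1 Calibration

**Lemma C.1.** *With probability at least $1-1/n$ over the panel, $U_0$ is $\eta_0$-regular.*

*Proof.* Fix an agent $v$ and an interval $I$ of $v$. For each offer $(z,\theta)$ issued from $v$'s side, define a function on the opposite side by
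$$\varphi_{z,\theta}(u)=\mathbf 1\{z\succ_uv,\ u\succeq_z\theta\}.$$
There are at most $n(n+1)$ such functions. Let $\Phi$ be their convex hull, and let
$$\mathcal F=\big\{u\mapsto\mathbf 1\{u\in I\}\,e^{-d\varphi(u)}:\varphi\in\Phi\big\}.$$
This class does not depend on the panel. By (1), it contains $u\mapsto\mathbf 1\{u\in I\}a_u(v)$, whichever fixed point is chosen.

The map $x\mapsto e^{-dx}$ is $d$-Lipschitz on $[0,\infty)$. By Fact D.1, $\mathcal F$ has Rademacher complexity $O(d\sqrt{\log n/s})$. Hence, with probability at least $1-1/(2n^4)$, the panel average and the population average of every $f\in\mathcal F$ differ by $O(d\sqrt{\log n/s})$. Multiplying by $d$ and using (2),
$$|P_v(I)-R_v^0(I)|=O\big(d^2\sqrt{\log n/s}\big)\le\eta_0.$$
A union bound over at most $2n^3$ choices of $(v,I)$ completes the proof. ∎

### C.2 Proof of Lemma 4.4

Write $P=P_v$ and $R=R_v^t$. Regularity for a singleton gives $P(\{u\})\le q_t+\eta(1+P(\{u\}))$, and so
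$$P(\{u\})\le4\eta\quad\text{for all }u.\tag{3}$$

By (1), we may generate $\theta_v$ from a standard exponential variable $\xi$. Going down $v$'s list, $\theta_v$ is the first $u$ such that $P(\{z:z\succeq_vu\})>\xi$, and it is $\varnothing$ if there is no such $u$.

**Step 1: The probability of pointing.** Fix an active $u$ opposite to $v$. Let $B_{v,u}$ be the event that $v$ accepts $u$, participates, and has no live neighbor worse than $u$. We claim that
$$\mathbb P(B_{v,u})=a_v(u)\big(1/2+O(\eta)\big).\tag{4}$$

Condition on $v$ accepting $u$, that is, on $\xi\ge P(\{z:z\succ_vu\})$. The excess $\xi'$ of $\xi$ over this value is again standard exponential. Put
$$L=P(\{z:u\succeq_vz\}),\qquad\ell=\min(\xi',L),\qquad J=\{z:u\succ_vz\succeq_v\theta_v\}.$$
Then $\theta_v=\varnothing$ exactly when $\xi'\ge L$. In that case $P(J)=L-P(\{u\})$. Otherwise,
$$\xi'<P(J)+P(\{u\})\le\xi'+P(\{\theta_v\}).$$
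In both cases (3) gives $|P(J)-\ell|\le4\eta$. Since $J$ is an interval, regularity gives $R(J)=\ell+O(\eta(1+\ell))$.

Given $\xi$, each active $z\in J$ is a live neighbor of $v$ independently with probability $q_ta_z(v)$. We use the inequality $|\prod(1-x_i)-e^{-\sum x_i}|\le\sum x_i^2$ for $x_i\in[0,1]$. The probability that $J$ contains no live neighbor is then
$$e^{-R(J)}+O(q_tR(J))=e^{-\ell}+O(\eta(1+\ell)).$$
The error term has expectation $O(\eta)$, because $\mathbb E\ell\le1$. Accounting for participation, the main term contributes
$$\int_0^Le^{-2x}\,dx+\frac12e^{-2L}=\frac12.$$
This proves (4).

**Step 2: The probability of marrying.** Agents $v$ and $u$ marry exactly when their pair is a candidate and both $B_{v,u}$ and $B_{u,v}$ occur.

The event $B_{v,u}$ depends only on $v$'s threshold and participation coin, on the candidate indicators of the other pairs containing $v$, and on the thresholds of the agents other than $u$ on $u$'s side. The symmetric statement holds for $B_{u,v}$. The three events thus depend on disjoint sets of independent variables, and
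$$\mathbb P(v\text{ marries }u)=q_t\,a_v(u)a_u(v)\big(1/4+O(\eta)\big).\tag{5}$$

**Step 3: Summing over partners.** Let $L_0$ be the $P$-mass of $v$'s whole list, and let $I=\{u:u\succeq_v\theta_v\}$. By (3), $|P(I)-\min(\xi,L_0)|\le4\eta$. Regularity then gives
$$q_t\sum_ua_v(u)a_u(v)=\mathbb E[R(I)]=\mathbb E[\min(\xi,L_0)]+O(\eta)=1-e^{-L_0}+O(\eta).$$
This proves the second claim of the lemma.

Together with (5), it shows that $v$ marries with probability $(1-e^{-L_0})/4+O(\eta)$. Retiring is a disjoint event of probability $e^{-L_0}/4$. The two probabilities sum to $1/4+O(\eta)$. ∎

### C.3 Propagation of regularity

**Lemma C.2.** *There is an absolute constant $C_1\ge2$ with the following property. Condition on the history before round $t<T$, and suppose that $U_t$ is $\eta$-regular with $\eta_0\le\eta\le1/2$. Then $U_{t+1}$ is $C_1\eta$-regular with probability at least $1-4/n^2$.*

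*Proof.* Fix a function $f$ from agents to $[0,1]$, and let $F=\sum_{u\in U_{t+1}}f(u)$. By Lemma 4.4,
$$\mathbb EF=\tfrac34(1+O(\eta))\sum_{u\in U_t}f(u).\tag{6}$$

We first show that $F$ is concentrated. Put $D=nq_t$, so that $1\le D\le4d^2/3$. Changing one agent's pointer affects whether at most three agents leave: itself, its old target and its new target.

Fix all thresholds and participation coins. Changing one candidate indicator changes at most two pointers, so it changes $F$ by at most $6$. There are at most $n^2$ indicators, each with mean $q_t$. By Fact D.3, with probability at least $1-n^{-5}/2$, $F$ is within $O(D\sqrt{n\log n})$ of its conditional mean.

Next, changing the threshold and coin of one agent changes only its own action and the pointers of its candidate neighbors. The expected number of these neighbors is at most $D$, so the conditional mean changes by at most $3(1+D)\le6D$. Fact D.2 now shows that, with probability at least $1-n^{-5}$,
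$$q_{t+1}|F-\mathbb EF|=O\big(q_{t+1}D\sqrt{n\log n}\big)=O\big(d^4\sqrt{\log n/n}\big)\le\eta_0.\tag{7}$$

Apply (6) and (7) to $f(u)=\mathbf 1\{u\in I\}a_u(v)$. Since $q_{t+1}=4q_t/3$,
$$|R_v^{t+1}(I)-R_v^t(I)|\le O(\eta)R_v^t(I)+\eta_0=O(\eta)(1+P_v(I)).$$

Applying them to the indicator of one side shows that this side has at most $(1+O(\eta))\rho_{t+1}n$ agents in $U_{t+1}$. A union bound over these at most $2n^3+2$ functions completes the proof. ∎

### C.4 Proof of Theorem 4.5

Let $\eta_t=C_1^t\eta_0$. Then $\eta_T\le C_1d^{\log_{4/3}C_1}n^{-1/10}$, which tends to zero if $c$ is small enough. We may thus assume that $\eta_T\le1/2$, and that for $\eta\le\eta_T$ Lemma 4.4 gives a leaving probability of at least $1/5$ and a sum of at most $2$.

Let $G_t$ be the event that $U_j$ is $\eta_j$-regular for all $j\le t$. By Lemmas C.1 and C.2,
$$\mathbb P(G_T^{\mathsf c})\le1/n+4T/n^2\le1/10.$$

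**Step 1: Blocking pairs.** Condition on a panel for which $G_0$ holds. Lemma 4.4 at $t=0$, summed over the men, gives
$$\sum_{m,w}a_m(w)a_w(m)\le2n^2/d.\tag{8}$$

On $G_T$, at most $2\rho_Tn\le2n/d$ agents on each side never leave. They belong to at most $4n^2/d$ pairs.

Now fix a pair $(m,w)$. Let $A_t$ be the event that $m$ is active and accepts $w$ in round $t$, and define $A'_t$ symmetrically for $w$. Suppose both agents leave and the pair blocks the output. Then each accepted the other in the round in which it left. Indeed, a retired agent accepted everyone, and a married agent accepted everyone better than its partner. So $A_t\cap A'_{t'}$ occurs for some $t$ and $t'$.

Thresholds are fresh in each round. Also, on $G_j$ an active agent survives round $j$ with conditional probability at most $4/5$. Therefore
$$\mathbb P(G_t\cap A_t)\le(4/5)^ta_m(w),\qquad\mathbb P(G_t\cap A_t\cap A'_t)\le(4/5)^ta_m(w)a_w(m).$$
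For $t<t'$, the event $A'_{t'}$ requires $w$ to survive rounds $t+1,\dots,t'-1$ and then to accept $m$. Hence
$$\mathbb P(G_{t'}\cap A_t\cap A'_{t'})\le\mathbb P(G_t\cap A_t)\,(4/5)^{t'-t-1}a_w(m).$$
The case $t>t'$ is symmetric. In all cases,
$$\mathbb P(G_T\cap A_t\cap A'_{t'})\le(4/5)^{\max(t,t')-1}a_m(w)a_w(m).$$

Since $\sum_{k\ge0}(2k+1)(4/5)^{k-1}<57$, inequality (8) yields
$$\mathbb E[\mathrm{bp}(\mu)\mathbf 1_{G_T}]\le\frac{114n^2}d+\frac{4n^2}d\le\frac{\varepsilon n^2}{10}.$$
So the probability that $G_T$ holds and the output is not $\varepsilon$-stable is at most $1/10$.

**Step 2: Comparisons.** Calibration uses $O(s^2\log s)=O(n)$ comparisons.

On $G_t$, there are at most $2\rho_tn$ active agents on each side. Their thresholds cost at most $8d\rho_tn$ comparisons in expectation. The expected number of candidates is at most $q_t(2\rho_tn)^2=4d\rho_tn$. Each candidate costs at most two comparisons to test whether it is live, and at most two to update the pointers.

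The expected cost of the rounds on $G_T$ is thus at most $24dn\sum_t\rho_t\le96dn$. The probability that $G_T$ holds and the limit of $1000dn$ is reached is at most $1/10$.

The three failure probabilities sum to less than $1/3$, and LAM always uses $O(dn)=O(n/\varepsilon)$ comparisons. ∎

## D Concentration Inequalities

For independent identically distributed $z_1,\dots,z_s$ and independent uniform signs $\sigma_i$, the Rademacher complexity of a class is $\mathrm{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1s\sum_i\sigma_if(z_i)$.

**Fact D.1** (Mohri et al., 2018, Chapter 3; Shalev-Shwartz & Ben-David, 2014, Chapter 26). *If the functions in $\mathcal F$ take values in $[0,1]$, then with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\Big|\frac1s\sum_if(z_i)-\mathbb Ef\Big|\le2\,\mathrm{Rad}(\mathcal F)+\sqrt{\frac{\log(2/\delta)}{2s}}.$$
*The convex hull of $k$ such functions has complexity at most $\sqrt{2\log k/s}$. Replacing $f(z)$ by $\psi_z(f(z))$, where each $\psi_z$ is $L$-Lipschitz, multiplies the complexity by at most $L$.*

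In the next two facts, $F$ is a function of $N$ independent variables, and changing one variable changes $F$ by at most $b$.

**Fact D.2** (McDiarmid, 1989). $\ \mathbb P(|F-\mathbb EF|\ge x)\le2\exp(-2x^2/(Nb^2))$.

**Fact D.3.** *If the variables are $\mathrm{Bernoulli}(q)$, then*
$$\mathbb P(|F-\mathbb EF|\ge x)\le2\exp\Big(-\frac{x^2}{2b^2Nq+2bx/3}\Big).$$

This is the inequality of Freedman (1975) for the Doob martingale of $F$. Its increments are bounded by $b$ and have conditional variance at most $b^2q$.

## E Lower Bounds on the Query Complexity

### E.1 A family of markets

There are $h$ *core men* and $K$ groups of $g$ *core women*, with $h+Kg\le3n/4$. All other agents are *reserves*. Each core man $i$ is associated with two sets $X_i,Y_i\subseteq[K]$. Preferences are given by the following tiers, with a fixed order inside each tier.

- Core man $i$ ranks first the women of the groups in $X_i$, then the reserve women, then the other core women.
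- A woman of group $j$ ranks first the core men $i$ with $j\in Y_i$, then the reserve men, then the other core men.
- Reserves rank core agents above reserves.

The men's preferences depend only on the sets $X_i$, and the women's only on the sets $Y_i$. A pair formed by core man $i$ and a woman of group $j$ is *mutual* if $j\in X_i\cap Y_i$. A mutual pair blocks whenever both its members are married to reserves.

**Lemma E.1.** *An $\varepsilon$-stable perfect matching has at most $4\varepsilon n$ non-mutual couples of core agents.*

*Proof.* At least $n-Kg-h\ge n/4$ couples consist of two reserves. In a non-mutual core couple, one member prefers every reserve of the other side to its partner. That member forms at least $n/4$ blocking pairs with reserves. These pairs are distinct for distinct core couples. ∎

### E.2 Proof of Theorem 3.1

We use the lower bound for unique disjointness (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). Alice and Bob hold subsets of an $N$-element set that share at most one element. Deciding whether the subsets intersect, with public coins and error at most $1/3$, takes at least $c'N$ bits for an absolute constant $c'>0$.

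Assume $1/n\le\varepsilon\le10^{-6}$, and set
$$r=\lfloor n/100\rfloor,\qquad h=2r,\qquad g=\lceil10^4\varepsilon n\rceil,\qquad k=\lfloor n/(6g)\rfloor,\qquad K=3k.$$
Then $r\ge n/200$, $n/4\le Kg\le n/2$ and $k\ge1/(24\cdot10^4\varepsilon)$. Suppose an $\varepsilon$-correct algorithm makes at most $\tau$ queries.

**Step 1: The reduction.** View a unique disjointness instance of size $rk$ as $r$ rows, each a pair of subsets of $[k]$. Alice pads each of her sets to size $k$ with elements of $\{k+1,\dots,2k\}$. Bob does the same with elements of $\{2k+1,\dots,3k\}$.

They add $r$ *planted* rows, each a fixed pair of $k$-subsets of $[K]$ with exactly one common element. Using public coins, they apply an independent uniform permutation of $[K]$ to each row and then shuffle the rows. This defines the sets $(X_i,Y_i)_{i\le h}$.

They simulate the algorithm on the resulting market, at one bit per query. With $r+1$ more bits, they check whether the man of some non-planted row is in a mutual couple, and report an intersection if so. On disjoint inputs they never report one.

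**Step 2: Few men are missed.** Suppose the inputs intersect. Then $r+1$ men have $|X_i\cap Y_i|=1$. Call these men *eligible*, and call the group in $X_i\cap Y_i$ the *target* of $i$. A group is *crowded* if it is the target of more than $g/2$ men. An eligible man is *missed* if his target is not crowded and he is not married into it.

Assume the output is $\varepsilon$-stable. By Lemma E.1, at most $4\varepsilon n$ missed men are married to core women. Every other missed man is married to a reserve. His target contains at least $g/2-4\varepsilon n\ge g/4$ women married to reserves, and he blocks with all of them. The number of missed men is therefore at most
$$4\varepsilon n+\frac{4\varepsilon n^2}g\le\frac{5n}{10^4}\le\frac r{10}.$$

**Step 3: The intersection is found.** Let $i^*$ be the eligible man of the non-planted intersecting row. After the permutations, the $r+1$ intersecting rows are independent and identically distributed. So, given the market and the algorithm's coins, $i^*$ is uniform among the eligible men. The probability that the output is $\varepsilon$-stable and $i^*$ is missed is thus at most $1/10$.

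The number of planted men who share the target of $i^*$ has mean $r/K\le g/25$. If this target is crowded, that number exceeds $g/2-1\ge2g/5$. By Markov's inequality, this has probability at most $1/10$.

Hence the intersection is reported with probability at least $2/3-1/5=7/15$. Two independent runs have error at most $(8/15)^2<1/3$, so
$$2(\tau+r+1)\ge c'rk.$$
Choose $\varepsilon_0\le10^{-6}$ small enough that $c'k\ge8$. Then $\tau\ge c'rk/4=\Omega(n/\varepsilon)$. ∎

### E.3 Proof of Proposition 3.2

Let $n\ge20$, $g=1$ and $h=K=r=\lfloor n/4\rfloor$, so that $r\ge n/5$.

For independent uniform subsets $S,S'$ of $[r]^2$, Hoeffding's inequality gives $\mathbb P(|S\setminus S'|<r^2/10)\le e^{-0.045r^2}$. By a union bound, there is a family $\mathcal C$ of $\lfloor e^{0.02r^2}\rfloor$ sets such that $|S\setminus S'|\ge r^2/10$ for all distinct $S,S'\in\mathcal C$.

Let the market $(S,S')$ have $X_i=\{j:(i,j)\in S\}$ and $Y_i=\{j:(i,j)\notin S'\}$. Its set of mutual pairs is $S\setminus S'$.

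Suppose a deterministic algorithm makes fewer than $\log_2|\mathcal C|$ queries. Then it receives the same answers on $(S,S)$ and $(S',S')$ for some distinct $S,S'\in\mathcal C$. Each query concerns only one side, so it also receives these answers on $(S,S')$, and returns the same matching $\mu$.

The market $(S,S)$ has no mutual pair. By Lemma E.1, $\mu$ therefore has at most $4\varepsilon n$ core couples. In the market $(S,S')$, every mutual pair with no member in these couples blocks $\mu$. Thus
$$\mathrm{bp}(\mu)\ge\frac{r^2}{10}-8\varepsilon nr\ge0.0024\,n^2>\varepsilon n^2,$$
a contradiction. The algorithm must make at least $\log_2|\mathcal C|=\Omega(n^2)$ queries. ∎
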